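# Finite identification of functions by teams with success ratio above 6/13

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine *finitely identifies* a computable function if, while reading its values, it outputs a single program and this program is correct. A *team* succeeds if a prescribed fraction of its members, the *success ratio*, do so. Jain, Sharma and Velauthapillai proved that at ratio 1/2 a team of four machines is as powerful as a team of any size.

We prove that a best team size exists at every rational success ratio above 6/13. The best team also simulates every probabilistic learner with that success probability, or with a slightly smaller one.

The constant 6/13 cannot be lowered by 0.004. At every rational ratio in (5/11, 27/59], one team size is at least as powerful as another exactly when it is a multiple of it.

## 1 Introduction

Suppose that a learner sees the values of an unknown computable function and may make just one guess at a program for it. This is *finite identification*, due to Gold [Gol67]. The task becomes easier if several learners work side by side and only some must be right [Smi82], or if one learner tosses coins and must be right only with a given probability [Fre79]. We write $\mathbf{Team}^m_n\mathbf{Fin}$ for the classes learnable by $m$ out of $n$ machines, and $\mathbf{Prob}^p\mathbf{Fin}$ for those learnable with probability $p$.

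For identification in the limit, the power of a team depends only on its ratio [Pit89, PS88]. Jain, Sharma and Velauthapillai [JSV95] found that finite identification behaves differently. For all $j\ge1$,
$$\mathbf{Team}^{2j+1}_{4j+2}\mathbf{Fin}=\mathbf{Team}^1_2\mathbf{Fin}\subset\mathbf{Team}^2_4\mathbf{Fin}=\mathbf{Team}^{2j}_{4j}\mathbf{Fin}.$$
Thus redundancy helps at ratio 1/2, but only up to a point. We ask at which ratios there is such a point.

Ratios of at least 1/2 are settled in [Fre79, DPVW91, JSV95]. Below 1/2, progress has come from determining the *cut-points*, the probabilities at which learning power changes. Daley, Kalyanasundaram and Velauthapillai [DKV95] found the first few, beginning with 24/49. Daley and Kalyanasundaram [DK97] reached 12/25, and according to [AAFS01] a manuscript of theirs reaches $10/21\approx0.476$.

Ambainis, Apsītis, Freivalds and Smith [AAFS01] showed that inclusion between two given teams is decidable. They also state that the cut-points are well ordered. The survey [Amb01] reports an error in the original argument for that statement, and we do not use it. Ambainis [Amb08] obtained a best team at every rational ratio for *Popperian* learners, whose guesses must all be total.

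For unrestricted learners we prove the following.

- For every real $p$ with $6/13<p\le1$ there are $m,n$ and $\delta>0$ such that $m/n\ge p$ and
$$\mathbf{Prob}^{p-\delta}\mathbf{Fin}=\mathbf{Prob}^{p}\mathbf{Fin}=\mathbf{Team}^m_n\mathbf{Fin}.$$
If $p$ is rational, one can take $m/n=p$ (Theorem 2 and Corollary 1).
- If $5/11<a/b=c/d\le27/59$, then (Theorem 1)
$$\mathbf{Team}^a_b\mathbf{Fin}\subseteq\mathbf{Team}^c_d\mathbf{Fin}\iff a\text{ divides }c.$$

So the least number above which a best team always exists lies between $27/59\approx0.4576$ and $6/13\approx0.4615$. The proof does not require computing the cut-points below 1/2.

Section 2 gives the definitions, and Section 3 the theorems and their proofs.

## 2 Preliminaries

### 2.1 Notations

Strings are finite sequences of natural numbers. The *cylinder* of a string is the set of functions extending it. We write $x^+=\max(x,0)$. We use two standard consequences of Higman's lemma [Hig52].

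- **(H1)** The finite sums of elements of a well-ordered set of nonnegative reals form a well-ordered set.
- **(H2)** Finite products of well-quasi-orders, and finite multisets over a well-quasi-order under embedding, are well-quasi-ordered. In a well-quasi-order, each upward closed set is generated by finitely many elements.

### 2.2 Finite Function Identification

**Definition 1** A machine reads $f(0),f(1),\dots$ and outputs at most one program. It **Fin**-*identifies* $f$ if it outputs a program for $f$. A class is in $\mathbf{Prob}^p\mathbf{Fin}$ if some machine with a fair coin **Fin**-identifies each member with probability at least $p$. A number $p<1$ is a *cut-point* if $\mathbf{Prob}^p\mathbf{Fin}\ne\mathbf{Prob}^q\mathbf{Fin}$ for all $q>p$.

### 2.3 Finite Function Identification by Teams

**Definition 2** A class is in $\mathbf{Team}^m_n\mathbf{Fin}$ if there are $n$ machines such that each member of the class is **Fin**-identified by at least $m$ of them.

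Clearly $\mathbf{Team}^m_n\mathbf{Fin}\subseteq\mathbf{Team}^{jm}_{jn}\mathbf{Fin}\subseteq\mathbf{Prob}^{m/n}\mathbf{Fin}$.

Both kinds of learner can be described in one way. A *weighted learner of mass* $\beta$ computably attaches to each string a finite list of programs with positive rational weights. The weights attached to the prefixes of any string $\sigma$ add up to at most $\beta$, and we call the remainder $r(\sigma)$. The string $\sigma$ is *supported* if those of these programs that compute extensions of $\sigma$ have weight at least 1. The supported strings are recursively enumerable.

A team in which $c$ out of $d$ machines must succeed gives a weighted learner of mass $d/c$, each guess weighing $1/c$. A probabilistic machine gives one of any rational mass $\beta$: attach $e$ to $\sigma$ with $\beta$ times the probability that, on input $\sigma$, the machine outputs $e$ at step $|\sigma|$. If it identifies $f$ with probability greater than $1/\beta$, then almost all prefixes of $f$ are supported.

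## 3 Results

We prove a diagonalization result and then a simulation result. Both rest on one game, which we describe first.

**Definition 3** A *tree* is a finite rooted tree with real labels $r(v)\ge0$ that do not increase from parent to child. The *drop* of an edge is the difference of its two labels. With $k_v$ the number of children of $v$, put
$$\mathrm{val}(R)=\sum_{v\text{ a leaf}}r(v)+\sum_{v\text{ not a leaf}}(k_v-1)(1-r(v)).$$
Let $V(C)$ be the largest value of a subtree of $C$ containing the root.

If $V(C)\le1+\varepsilon$, then the root label is at most $1+\varepsilon$. Hence the trees $C_i$ at the children of the root satisfy
$$\sum_i\,(V(C_i)-\varepsilon)^+\le1.\tag{1}$$

**Lemma 1** *Fix a weighted learner of mass $\beta$. Let $R$ be a tree of strings, ordered by extension and labelled by $r$. If its leaves have pairwise incomparable supported prefixes, then $\mathrm{val}(R)\le\beta-1$.*

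PROOF. No program supports two incomparable strings. So the number of leaves, $1+\sum_{\text{inner}}(k_v-1)$, is at most the weight attached to prefixes of leaves. That weight is at most $\beta-r(\text{root})$ plus the sum of all drops, which equals $\beta+\sum_{\text{inner}}(k_v-1)r(v)-\sum_{\text{leaves}}r(v)$. ∎

**Definition 4** A *position* with parameter $\varepsilon$ consists of a real *offset* and finitely many trees with root labels at least $\varepsilon$.

- A tree $C$ with root label $\varepsilon+x$ has *price* $x$ and *cost* $V(C)-\varepsilon$.
- The *total* $S$ is the offset plus all costs. The position is *legal* if $S\le1$.
- The *rest* of a tree is the total minus the cost of that tree.

Two players, Leader (she) and Follower (he), hold positions on the same forest. Leader adds a labelled node and must remain legal. The node is a new root, an *extension* (a child of a leaf), or a *fork* (a further child of an inner node). Follower adds the same node with a label of his choice. He *wins* if he always remains legal.

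We write $[w]$ for the empty position with offset $w$, and $Z+x$ for $Z$ with a new root of price $x$. A path costs its price $x$. Suppose it is forked at the top of an edge of drop $s$, and the new node has label $q$. Until the next fork, its cost is then
$$\max(x,\;1-\varepsilon-s+q).\tag{2}$$

Labels are turned into programs as follows. A *token* is a program that computes the union of the increasing strings to which a construction assigns it. We count machines and tokens in *units* of some fixed size. To *serve* a new node $v$, spend unused machines, each yielding one token, until $r(v)$ units remain unused on its branch. Complete the new tokens to one unit, taking tokens from the nearest ancestors first and, as a last resort, from a common stock, the *trunk*. Assign this unit to $v$.

**Lemma 2** *Let $C$ have root $v$ and labels at most 1. If $r_0\in[r(v),r(v)+1]$ units are unused before $v$ is served, then $C$ draws $V(C)+1-r_0$ units from the trunk in all. For $r_0=1+\varepsilon$ this is its cost.*

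PROOF. The root draws $1-r_0+r(v)$. By induction, the trees $C_1,\dots,C_k$ at its children draw $\sum_i(V(C_i)+1-r(v))$, of which the first unit comes from $v$. Now use $V(C)=\max\bigl(r(v),\ \sum_iV(C_i)+(k-1)(1-r(v))\bigr)$. ∎

Our first theorem exhibits ratios at which redundancy never stops helping.

**Theorem 1** *If $5/11<a/b=c/d\le27/59$, then $\mathbf{Team}^a_b\mathbf{Fin}\subseteq\mathbf{Team}^c_d\mathbf{Fin}$ if and only if $a$ divides $c$.*

Informally, paths of price 0 cost Leader nothing. She uses them to make Follower translate every way of splitting $\varepsilon$ into drops. Three further trees then force this translation to be the identity on an interval. Follower cannot achieve that unless his unit can be divided as hers can.

PROOF. Divisibility clearly suffices. For the converse put $\varepsilon=b/a-2\in[5/27,1/5)$ and $\lambda=1-5\varepsilon\in(0,2\varepsilon/5]$. Both players start from $[0]$. Leader's labels are multiples of $1/a$, which we call grid points. Follower's are multiples of $1/c$ in $[0,1+\varepsilon]$. We give finitely many plays such that a strategy surviving all of them forces $a\mid c$.

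For each sequence of positive grid points with sum $\varepsilon$, Leader builds $c+1$ paths of price 0 with these drops. Follower must give one of them price 0. Let $\eta(s)$ be his least drop, on such paths, opposite a drop $s$.

For grid points $s\le\varepsilon$, let $s+h(s)$ be the maximum of $\sum\eta(s_i)$ over all ways of writing $s=\sum s_i$ with positive grid points $s_i$. Then $h$ is superadditive, $h(0)=0$ and $h(\varepsilon)\le0$.

Put $u_0=3\lambda-\varepsilon\le\lambda/2$, and take a positive grid point $u\in[u_0,\lambda]$. Leader creates three roots, of prices $\varepsilon+u$, $\lambda-u$ and $2(\lambda-u)$. All three prices are at most $1/2-\varepsilon$. Let Follower's prices be $y_1,y_2,y_3$. By (2), each continuation below, with all new labels 0, leaves Leader with total 1. Each therefore imposes the stated condition.

| After root | Continuation | Condition |
|---|---|---|
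| 1 | fork a path at the edge realizing $\eta(u)$ | $y_1\le\varepsilon+\eta(u)$ |
| 2 | give roots 1 and 2 two children each | $y_1+y_2\ge\varepsilon+\lambda$ |
| 3 | give roots 1 and 3 two children each | $y_1-y_2+y_3\ge\varepsilon+\lambda$ |
| 3 | fork a path at the edge realizing $\eta(3\lambda-2u)$ | $y_1+y_2+y_3\le\varepsilon+\eta(3\lambda-2u)$ |

Together these give $2\eta(u)+\eta(3\lambda-2u)\ge3\lambda$. Hence $h(\lambda)\ge0$. Since $h(3\lambda-2u)+h(2u-u_0)\le h(\varepsilon)\le0$, also
$$h(2u-u_0)\le2h(u).\tag{3}$$

Let $\pi=u_0$ if $u_0>0$, and $\pi=\lambda$ otherwise. In both cases $h(\pi)\ge0$. Let $u$ be the least grid point minimizing $h$ on $I=[u_0^+,\varepsilon]$. If $u>\lambda$, then $u-\pi\in I$ and $h(u-\pi)\le h(u)$. So $u\le\lambda$. Then $2u-u_0\in I$, and (3) rules out $h(u)<0$.

Thus $h\ge0$ on $I$, and so $h=0$ on $[u_0^+,\varepsilon-u_0^+]$. This interval contains two consecutive grid points. Both must be multiples of $1/c$, so $a\mid c$.

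Now suppose $a\nmid c$. Then Leader has a finite strategy that makes Follower illegal. Regard a function value $2e+1$ as announcing program $e$. Let $\mathcal C$ consist of the functions with at most $b$ announcements, at least $a$ of which are correct. This variant of a class from [JSV95] is plainly in $\mathbf{Team}^a_b\mathbf{Fin}$. Suppose a team identifies it with $c$ out of $d$ machines.

We carry out Leader's strategy with units of $a$ tokens, whose indices are supplied by the multiple recursion theorem [Smu61]. Announce one unit, the trunk. Append zeros, with the trunk following, until some prefix is seen to be supported. The resulting string is the parent of all roots.

For a new node $v$, append to its parent's string an even number not yet used there. Serve $v$, which Lemma 2 permits, and announce the new tokens. Then append zeros, with the unit of $v$ following, until a prefix longer than the parent's string is seen to be supported. Follower's label is $r$ of the resulting string, raised to $\varepsilon$ if $v$ is a root and the label is smaller.

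Each wait ends, since otherwise we have built a member of $\mathcal C$ that the team misses. By Lemma 1 and (1), Follower remains legal, a contradiction. ∎

The simulation needs more machinery. The aim is to show that, for $\varepsilon<1/6$, Follower can win with finitely many labels even when Leader has a small advantage.

Fix $\varepsilon\in[0,1/6)$ and put $\theta=(1-6\varepsilon)/100$, so that $1/6-\varepsilon>16\theta$. From now on, labels in positions are at most $5/6$ and offsets are at least $-\theta$. Constants named $\gamma$ or $\delta$ are taken in $(0,\theta]$.

**Lemma 3** *In a legal position, let a tree have price $x$ and rest $O$.*

*(a) If it is forked, its cost is at least $1/2-\varepsilon$, and $O\le2\varepsilon+x$.*

*(b) If it has at least three leaves, its cost is at least $2/3-\varepsilon$, and $2x-O\ge1-3\varepsilon$.*

*(c) If it and a tree of price $x'$ are both forked, then $x+x'-O'\ge1-4\varepsilon$, where $O'$ is the total without these two trees.*

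*(d) It has at most seven leaves, and at most two trees are forked. If its cost exceeds $2/3$, no other tree is forked.*

PROOF. A tree with $L$ leaves costs at least $x$, and at least $(L-1)(1-\varepsilon-x)-\varepsilon$. Here $1-\varepsilon-x\ge1/6$. All the claims follow. ∎

Call a pair of trees *critical* if it satisfies the inequality in (c). Costs never decrease, so a condition on $O$ or $O'$ in Lemma 3 that fails now fails forever.

Once one of Leader's trees costs more than $2/3$, Follower may *close*. This means that he gives new trees price 0 and labels all extensions of other trees 0. By (d), his rest for that tree then stays constant.

To *lower* a tree by $d$ is to replace each label $r$ by $(r-d)^+$. For a tree with $L$ leaves this increases $V$ by at most $(L-1)d$.

**Definition 5**

1. $Q$ *dominates* $Z$ if Follower wins from $Q$ against $Z$ while keeping his total at most Leader's whenever hers is at most $1/3$.
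2. Follower *keeps the mark* $(T,\delta)$ if his total is at most $T$ whenever Leader's is at most $\min(T+\delta,1/3)$.
3. A *padding* of a position replaces nodes by paths of equally labelled copies. The children of a node are attached to its last copy.
4. A legal position $P$ with nonnegative offset is *stable* if for each $T\in[0,1/3]$ there are $\delta$ and a finite set $F$ with the following property. From any padding of $P$, Follower wins against the same position with offset reduced by $\delta$, using labels in $F$ and keeping the mark $(T,\delta)$.

Domination is transitive. It also has a continuity property:

> **(C)** Changing one leaf label by at most $\alpha$ and reducing the offset by $13\alpha$ gives a dominating position.

Indeed, Follower copies each label, cutting it down to the parent's label when necessary. Only one tree is affected, its labels change by at most $\alpha$, and a value has at most 13 terms counted with multiplicity.

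The next lemma combines strategies.

**Lemma 4** *Let Leader start from $Z$ with $S(Z)\le1/3$, and give each tree of $Z$ an owner in $\{1,\dots,k\}$. Let $\Sigma_i$ be a strategy from $Q_i$ that remains legal as long as no tree of $Z$ with another owner is forked. Let $Q$ take each tree from its owner's position, and suppose $S(Q)\le S(Q_i)$ for all $i$.*

*Then Follower wins from $Q$ using only 0 and labels used by the $\Sigma_i$. While Leader's total is at most $1/3$, his is at most that of every $\Sigma_i$.*

PROOF. A position of total at most $1/3$ has no fork and no critical pair. Run all the strategies, and let owners label their own trees. Until a fork or a critical pair appears, give each new tree to a strategy whose total after the move is least. Follower's total then remains at most all $k$ totals.

Suppose a fork appears first, in a tree with owner $i$. Since there is no critical pair, no other existing tree can ever be forked.

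Suppose instead that a new tree of price $x'$ forms a critical pair with a tree of price $x$ and owner $i$. Any third tree, of price $z$, has rest
$$x+x'+O'-z\ \ge\ 1-4\varepsilon+2O'-z\ \ge\ 1-4\varepsilon+z-2\theta\ >\ 2\varepsilon+z.$$
So it can never be forked.

In either case give all new trees to $i$, beginning with this move, and label extensions of the other owners' trees 0. Then $\Sigma_i$ remains legal, and its total bounds Follower's. ∎

**Lemma 5** *For every $g:[0,1]\to(0,\infty)$ there are $\gamma$ and a nondecreasing $\eta:[0,1]\to[0,1]$ of finite range such that $s<\eta(s)+g(\eta(s))$ for all $s$, and*
$$\sum s_i\le\varepsilon+\gamma\ \Longrightarrow\ \sum\eta(s_i)\le\varepsilon.$$

PROOF. Iterate $a\mapsto a+g(a)$ transfinitely from 0, taking suprema at limits. This gives a well-ordered $A\subseteq[0,1]$ whose intervals $[a,a+g(a))$ cover $[0,1]$. By (H1), for some $\gamma$ no finite sum from $A$ lies in $(\varepsilon,\varepsilon+2\gamma]$.

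The intervals $[0,g(0))$ and $(a/(1+\gamma),a+g(a))$, for $0<a\in A$, form an open cover of $[0,1]$. Take a finite subcover. Let $\eta(s)$ be the least $a$ used in it with $s<a+g(a)$. Then $\eta(s)\le(1+\gamma)s$. So $\sum\eta(s_i)\le(1+\gamma)(\varepsilon+\gamma)\le\varepsilon+2\gamma$, and this sum must be at most $\varepsilon$. ∎

The main difficulty is that Leader can make arbitrarily many tiny moves. The next two lemmas show that these gain her nothing. Call a position *ripe* if its total exceeds $1/3$ or some price exceeds $1/6$.

**Lemma 6** *For each $w\in[0,1]$ there is $\gamma$ such that $Z+0$ dominates $Z+x$ whenever $Z$ is ripe, $w-\gamma\le S(Z)\le w$, $x\le\gamma$, and $Z+x$ is legal. If all legal ripe positions with nonnegative offset are stable, then $Z$ need not be ripe.*

PROOF. Choose $g\le\theta$ with $g(a)\le(w-\varepsilon-a)/2$ for $a<w-\varepsilon$.

For the second assertion we require more. Put $y_a=\varepsilon+a-w$. Whenever $y_a>1/6$ and $\varepsilon+a\le1/3$, require $g(a)\le\delta_a/27$, where $\delta_a$ witnesses the stability of $[w]+y_a$ for $T=\varepsilon+a$.

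Take $\eta,\gamma$ from Lemma 5, and decrease $\gamma$ so that $\gamma<g(a)$ on the range of $\eta$. Put $u=S(Z)$ and $\bar\eta(s)=\min(s,\eta(s))$. By the choice of $g$,
$$s\ge u-\varepsilon\ \Longrightarrow\ \bar\eta(s)\ge u-\varepsilon.\tag{4}$$

On the new tree $G$, Follower answers a drop $s$ by $\tilde s=\max(s-x,\bar\eta(s))\le s$. These answers sum to at most $\varepsilon$. This is immediate if one of them equals $s-x$, and follows from Lemma 5 otherwise.

Follower has saved $x$, and he tries to save $x$ once more. Consider the later trees of price at most $1/5$ whose creation leaves Leader's total at most $1/3$. He lowers each as far as its price allows, until these reductions add up to $x$. He copies everything else. By Lemma 3(b,c), at most one lowered tree is ever forked, and only once. That costs at most $x$ extra. So while $G$ is a path, his total is at most Leader's.

One amendment is needed. Suppose a tree of price $z>1/5$ arrives, leaving Leader's total at most $1/3$, before the second saving is complete. This can happen only once, and only if $Z$ is not ripe. Follower's position $X$ still has total $u$.

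Put $\xi=u+z-\varepsilon$ and $a=\eta(\xi)$. If $a\ge\xi$, he copies. Otherwise $0\le z-y_a\le2g(a)$, so $y_a>1/6$. By stability and (C), $[w]+y_a$ wins against $[u]+z$ and keeps the mark $(\varepsilon+a,g(a))$. Let this strategy own the new tree and treat the trees of $X$ as part of the offset. Let copying own the trees of $X$. By Lemma 4, $X+y_a$ dominates $X+z$ and keeps the same mark.

Follower continues the unamended strategy in his head, and answers it from $X+y_a$. Whether or not $a\ge\xi$, his total is now at most $\varepsilon+\bar\eta(\xi)$ as long as the second saving is incomplete and Leader's total is at most $1/3$.

Finally suppose $G$ is forked at an edge of drop $s$. Its rest $O$ is at most $\varepsilon+s$, so Leader's total has so far been at most $2\varepsilon+2x<1/3$. If the second saving is complete, Follower's rest is at most $O-x$. If not, it is at most $\varepsilon+\bar\eta(s)$, either by (4) or because $\xi\le s$. So it is at most $\varepsilon+\tilde s$.

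He labels the fork 0 and closes. By (2) he is legal, and by Lemma 3(b) $G$ is never forked again. ∎

For a path $C$ of price $x$ and largest drop $\Delta$, put $K(C)=\max(x,1-\varepsilon-\Delta)$ if $\Delta>1/3$. For all other trees put $K(C)=x$.

**Lemma 7** *Let $C$ be a tree of price $x$ and rest $O_0$ in a legal position $P$ with nonnegative offset. If $P$ is not ripe, assume that $[S(P)]$ is stable. There is $\gamma$, depending only on $x$, $O_0$, $K(C)$ and whether $C$ is forked, with the following property.*

*In any legal position containing a padding of $C$ with rest in $[O_0-\gamma,O_0]$, an extension of $C$ with drop $s\le\gamma$ is dominated by the same extension with drop 0.*

PROOF. Let the extension add $v_1$ below $v_0$. Follower *raises* by $s$ the labels of $v_1$, its first child, that node's first child, and so on. He stops at the first edge of drop greater than $1/3$, whose lower end is not raised. He copies the other labels of $C$.

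A subtree has at most one raised leaf, and a raised branching node compensates for it. If no raised node branches in the subtree and $v_0$ has one child, deleting the raised nodes does not decrease its value. So until $v_0$ is forked, $C$ costs Follower no more than it costs Leader.

Suppose $v_0$ is forked. Then Leader's cost is at least $1-\varepsilon-s$, and her rest $O$ is at most $\varepsilon+s$. All other forks of $C$, past or future, are at or below $v_1$, since a fork elsewhere would add at least $1/6$. Follower labels the new branch 0 and closes. His cost remains at most the larger of Leader's cost and $1-\varepsilon$.

It therefore suffices to play the other trees as domination requires, and so that
$$\text{if }v_0\text{ is forked, Follower's rest at that moment is at most }\min(O,\varepsilon).\tag{5}$$

*Case 1: $C$ is already forked, or $O_0>\varepsilon$.* For small $\gamma$, the node $v_0$ can never be forked. Follower copies.

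*Case 2: $C$ is a path, $O_0\le\varepsilon$ and $x\le1/6$.* Then $P$ is not ripe. Let $\gamma$ witness the stability of $[x+O_0]$ for $T=x+\varepsilon$. Use Lemma 4 to combine that strategy with copying, where copying owns all existing trees. Then raise labels as above. By Lemma 3(b), a fork at $v_0$ would be the first fork of $C$. So the mark gives (5).

*Case 3: $C$ is a path, $O_0\le\varepsilon$ and $x>1/6$.* Put $K=K(C)$. For $o\ge-\theta$, call $o+x-\varepsilon$ and $o+K-\varepsilon$ the *needs* at $o$. Both exceed $\theta$. Consider the finitely many maps
$$f_{ij}(o)=o+\bigl(i(o+x-\varepsilon)+j(o+K-\varepsilon)-\varepsilon\bigr)^+,\qquad i,j\in\mathbb N,\quad i+j\le1/\theta.$$
We choose $\gamma$ so that no composition of these maps takes a point of $[O_0-\gamma,O_0]$ into $(\varepsilon,\varepsilon+\gamma]$.

To see that this is possible, call a composition *strict* at a point if each of its steps increases the value. The increments $f_{ij}(o)-o$ are nondecreasing in $o$. So a composition that is strict at a point below $O_0$ is strict at $O_0$. For the same reason an infinite strict composition diverges, since it repeats some map infinitely often. By König's lemma, only finitely many compositions that are strict at $O_0$ first exceed $\varepsilon$ at their last step. Their continuity gives $\gamma$.

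Call a new tree *early* if, after its creation, Leader's rest for $C$ is at most $\varepsilon+s$ and $C$ has not been forked above $v_0$. Its price $z$ is at most $\varepsilon+2\theta$. It is *alive* while its own rest is at most $2\varepsilon+z$. Call a new tree *late* if it is not early and some early tree is alive after its creation.

Let $t$ be the sum of Follower's price reductions so far. He lowers a late tree of price $z$ by $\min(z,t)$. He copies trees that are neither early nor late.

For an early tree of price $z$, let $o$ be Follower's current rest for $C$. Let $m$ be the largest sum of needs at $o$ not exceeding $(\varepsilon+z-t)^+$. He chooses the price
$$y=\max(0,\ m-\varepsilon,\ z-t-s).$$
Thus $y\le(z-t)^+$, and the reduction $d=z-y$ is at most $t+s$.

On this tree he answers a drop $e$ by $\tilde e$, the largest of $0$, $e-d$, and those needs at $o$ that are at most $e-t$. Here $o$ and $t$ keep their values from the tree's creation. Each answer is at most $e$. So the answers sum to at most $\varepsilon+z-d$ if one of them equals $e-d$, and to at most $m$ otherwise. Both bounds are at most $\varepsilon+y$.

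After each early tree, either $t\ge s$, or Follower's rest for $C$ comes from its initial value by a composition of the $f_{ij}$. In both cases that rest is at most $\varepsilon$. This proves (5).

While an early tree of price $z$ is alive, Leader's cost $c$ for $C$ satisfies
$$c\le2\varepsilon+z+\theta<1/2,$$
and no third tree is forked. Hence $C$ has at most one fork. Any such fork is at the unique edge of the unforked path with drop $\Delta>1/3$.

If this edge is below $v_1$, raising makes Follower's cost at most $\max(x,c-s)$. If it is above $v_0$, Follower labels the new branch 0 instead of copying, so that his cost is $K$. This change is harmless, because that branch can never be forked. Indeed, if its top label is $q$, then $c\ge1-\varepsilon-\Delta+q$ and $\Delta\le\varepsilon+c$. A fork in it would make Leader's total at least
$$(2-\varepsilon-\Delta-q)+z-\theta\ \ge\ 3-4\varepsilon-3c+z-\theta\ \ge\ 3-12\varepsilon-8\theta\ >\ 1.$$
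So while an early tree is alive, Follower's cost for $C$ is $x$, or $K$, or at most $c-s$.

It remains to check his total. Suppose first that no early tree is forked. The late prices sum to at most $2\varepsilon+z+\theta-x<1/3$, where $z$ is the price of some early tree. Each late tree has rest at least $x+z-\theta$. By Lemma 3(b,c), at most one late tree is forked, and only once. Its extra cost is at most the saving made before it. So Follower's total is at most Leader's.

Suppose now that an early tree, with data $o,t,d$, is forked at an edge of drop $e$. It then stays alive and cannot be forked again. Follower labels the fork 0. We show that his rest for this tree is always at most $\varepsilon+\tilde e$, given that Leader's is at most $\varepsilon+e$.

- If he gave some subsequent tree a positive price, he reduced that price by at least $d$. So his rest is at most $\varepsilon+e-d$.
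- If his cost for $C$ is at most $c-s$, he has saved at least $t+s\ge d$, and the same bound holds.
- Otherwise his rest is $o+x$ or $o+K$, and is at most $\varepsilon+e-t$. The corresponding need is then at most $\tilde e$.

By (2), he is legal. ∎

**Lemma 8** *Every legal position with nonnegative offset is stable.*

PROOF. We run the following argument twice, first for ripe positions and then for all positions. The second run may use the second assertion of Lemma 6.

Let $\Gamma(w)$ be half the supremum of the constants $\gamma$ that work for $w$ in Lemma 6. If $\gamma$ works for $w$, then $\gamma/2$ works throughout $[w-\gamma/2,w]$. So $\Gamma$ is bounded away from 0 on every nondecreasing sequence in $[0,1]$.

Let $P$ have total $w$. If $P$ is nonempty and not ripe, suppose for now that $[w]$ is stable. Call a move *large* if it is a fork, a new root of price at least $\Gamma(w)$, or an extension whose drop is at least the constant of Lemma 7. A *successor* of $P$ is a legal position obtained by doubling at most one node and then making a large move.

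*Claim. If all successors of $P$ are stable, so is $P$.*

First consider a Leader who, until her first large move, makes only extensions of drop 0. Follower copies these. Up to padding, the large move is made at one of finitely many places, with a label from a compact set.

Fix $T$. If a label gives a successor, then by stability and (C) Follower can use it to answer all nearby labels, provided Leader's advantage in offset is small. If a label gives an illegal position, then nearby labels are illegal for such a Leader. Compactness now yields $\delta_T$ and a winning strategy $\Sigma_T$ against an advantage of $\delta_T$. It uses finitely many labels and keeps the mark $(T,\delta_T)$.

Next let Leader also create trees of price 0 before her first large move, and develop them freely. If $w>1/3$, they can never be forked, and Follower gives them price 0 and drops 0.

If $w\le1/3$, apply Lemma 5 with $g(a)=\delta_{\varepsilon+a}$ for $a\le\varepsilon$ and $g(a)=1$ otherwise. By Lemma 4, combine $\Sigma_T$ with the $\Sigma_{\varepsilon+a}$ for all $a\le\varepsilon$ in the range of $\eta$. Hide the extra trees from the combined strategy. Give them price 0, and answer each drop $s$ in them by $\eta(s)$. If one is forked at an edge of drop $s$, Leader's total was at most $\varepsilon+s$. So Follower's is at most $\varepsilon+\eta(s)$. He labels the fork 0 and closes.

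Finally, consider an arbitrary Leader with a small enough advantage. Follower maintains an imaginary position that dominates hers. Until a large move is made in it, he replaces each small new price by 0, and each small drop in a tree of $P$ by 0. By Lemmas 6 and 7 and transitivity, domination persists. The imaginary player is a Leader of the kind just treated, and Follower answers that player. This proves the claim.

If some position is unstable, we thus obtain an infinite sequence of unstable positions. Each step leads to a successor, or from a nonempty unripe $P$ to $[S(P)]$. Totals do not decrease along the sequence.

By the property of $\Gamma$, only finitely many steps add a root. Hence only finitely many lead to an empty position, and by Lemma 3(d) only finitely many are forks. After all these steps, prices and rests are constant, and each $K(C)$ changes at most twice more. So the constants of Lemma 7 are eventually fixed. Every further step then decreases the sum of the leaf labels by at least a fixed amount, which is impossible. ∎

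Labels above $5/6$ will be handled by starting a new game with smaller mass. The next definition collects the data needed for this.

**Definition 6** A $(\beta,\beta')$-*plan*, for rationals $\beta'<\beta<13/6$, is defined inductively.

A *terminal* plan is an integer $n\ge1$ with $\beta'=2-1/n$ and $\beta<2-1/(n+1)$.

A *nonterminal* plan has $\beta=2+\hat\varepsilon$ and $\beta'=2+\varepsilon'\ge2$. It consists of the following.

- Rationals $0<\kappa\le\gamma$ with $\hat\varepsilon-\varepsilon'\le\gamma/4$. We call $\kappa$ the *accuracy*.
- Finitely many subplans, each terminal or of accuracy at most $\kappa$.
- A computable winning strategy for Follower, with parameter $\varepsilon'$ and finitely many rational labels, against a Leader with parameter $\hat\varepsilon$ and rational labels. Both start from $[0]$.

Whenever Leader's total $S$ is at most $1/3$, Follower's total $S'$ must satisfy:

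- **(P1)** $S'=0$ if $S\le\gamma$;
- **(P2)** $S'-\varepsilon'\le(1+\kappa)(S-\hat\varepsilon)^+$;
- **(P3)** if $S'>0$, some $(\beta_1,\beta_1')$-subplan has $\beta_1\ge\beta-S$ and $\beta_1'\le\beta'-S'$.

**Lemma 9** *For every real $b\in[1,13/6)$ and every $\kappa>0$ there is a plan with $\beta'\le b<\beta$ that is terminal or has accuracy at most $\kappa$.*

PROOF. For $b<2$ take a terminal plan. Suppose the lemma fails, and let $b_0=2+\varepsilon_0$ be the infimum of the values $b$ at which it does.

We will use the following observation. Lowering all trees by $\alpha$, while reducing the parameter by $\alpha$, preserves the cost of paths. By Lemma 3(d), it increases the total by at most $14\alpha$.

Let $\delta_0$ witness the stability of $[0]$ for parameter $\varepsilon_0$ and $T=0$. Fix a rational $\gamma\le\delta_0/15$. We construct plans for every $b=2+\varepsilon\in[b_0,b_0+\gamma)$, which is a contradiction. We may assume that $\kappa\le\gamma$ is rational.

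*A strategy with finitely many labels.* Lower Leader's trees by $\varepsilon-\varepsilon_0$, apply the strategy for $\varepsilon_0$, and raise Follower's root labels to $\varepsilon$ where necessary. This gives a strategy for $\varepsilon$ that tolerates a small advantage and keeps total 0 while Leader's total is at most $\gamma$.

For $T\in[\gamma,1/3]$ we have $b-T<b_0$, so there is a suitable $(\beta_T,\beta_T')$-plan for $b-T$. Choose $\delta_T$ so small that:

- it witnesses the stability of $[0]$ for $T$;
- $b-T+2\delta_T<\beta_T$;
- $T-\varepsilon<(1+\kappa)(T-\varepsilon-2\delta_T)$ if $T>\varepsilon$.

Finitely many intervals $(T-\delta_T,T+\delta_T)$ cover $[\gamma,1/3]$. Their plans are the subplans. By Lemma 4, one strategy with finitely many labels keeps all their marks, keeps total 0 as above, and tolerates some advantage $\delta$.

*Rational labels.* Choose a rational $\hat\varepsilon=\varepsilon+\alpha$, with $\alpha>0$ smaller than $\delta/15$, $\gamma/8$ and the chosen $\delta_T$. Take a large $M$ with $M\hat\varepsilon$ an integer and $12/M\le\alpha$. Rounding Leader's labels down to multiples of $1/M$ increases her total by at most $12/M$, which we subtract from her offset. Lowering by $\alpha$ then gives a play that our strategy can answer.

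Let $D$ contain Follower's possible labels, subtree values and totals. Add $0,5/6,1,\varepsilon$ and the chosen numbers $T,b-T,\beta_T'$. This set is finite. Take a basis of its span over $\mathbb Q$ that contains 1, and also $\varepsilon$ if $\varepsilon$ is irrational. Moving the irrational basis elements to nearby rationals gives a $\mathbb Q$-linear map $\Phi$ into $\mathbb Q$ that fixes 1 and preserves order on $D$. We can arrange that $\varepsilon':=\Phi(\varepsilon)\le\varepsilon$.

Apply $\Phi$ to Follower's labels. He remains legal for $\varepsilon'$, and each bound $S'\le T$ becomes $S'\le\Phi(T)$. If $\Phi$ is close enough to the identity, then $\hat\varepsilon-\varepsilon'\le\gamma/4$, and these finitely many bounds imply (P1)–(P3).

*Computability.* After rounding, both players use finitely many labels. Call a pair of positions *lost* if Leader can force Follower to become illegal or to break one of these bounds. The initial pair is not lost.

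A lost pair stays lost if we pad both positions, or add to both a path of price 0. In a legal pair, boundedly many trees have positive cost for either player. Each doubly labelled tree is a padding of one of finitely many. So by (H2) these operations well-quasi-order the legal pairs.

The lost pairs among them are therefore finitely generated, and hence form a decidable set. Follower always takes the first legal answer that is not lost. ∎

We can now prove the main theorem.

**Theorem 2** *For every real $p\in(6/13,1]$ there are $m,n$ with $m/n\ge p$, and $\delta>0$, such that*
$$\mathbf{Prob}^{p-\delta}\mathbf{Fin}=\mathbf{Prob}^p\mathbf{Fin}=\mathbf{Team}^m_n\mathbf{Fin}.$$

Informally, the supported strings with $r>5/6$ form a chain, along which the team moves its trunk. The other supported strings form trees beside the chain, and the team serves these as Follower would. When the trunk has lost tokens and has left the expensive trees behind, the team refills it and changes to a subplan. Cheap trees may keep appearing ahead of the trunk. These are labelled separately, so that they remain safe under later plans.

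PROOF. By Lemma 9, take a plan with $\beta'\le1/p<\beta$. Let $N$ be a common denominator of all Follower's labels and all numbers $\beta'$ in this plan and its descendants. We simulate any weighted learner of mass $\beta$ by $\beta'N$ machines. At least $N$ of them will identify each $f$ almost all of whose prefixes are supported. This gives
$$\mathbf{Prob}^q\mathbf{Fin}\subseteq\mathbf{Team}^N_{\beta'N}\mathbf{Fin}\subseteq\mathbf{Prob}^p\mathbf{Fin}\qquad\text{for all }q>1/\beta,$$
which proves the theorem.

A unit is $N$ machines or tokens. Machines are spent on *regions*, each a cylinder minus finitely many cylinders. A machine spent at stage $t$ outputs its token on every input in the region, once it has read at least $t$ values and can tell that the input is in the region. Serving a node spends machines on its cylinder.

*Terminal plans.* Here we use a function of Fekete and Schepers [FS01]. Let $\psi(q)=q$ if $(n+1)q$ is an integer, and $\psi(q)=\lfloor(n+1)q\rfloor/n$ otherwise. We take $N$ divisible by each such $n+1$ as well. The function $\psi$ is nondecreasing, and $\psi(1-q)=1-\psi(q)$.

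If $\sum q_i\le\beta-1<n/(n+1)$, then
$$\sum\psi(q_i)\le\sum\lfloor(n+1)q_i\rfloor/n\le\beta'-1.$$
So $\psi$ turns a tree with root label $\beta-1$ and $V=\beta-1$ into one with root label $\beta'-1$ and $V=\beta'-1$. By Lemma 2, the latter needs no tokens beyond one unit at its root and those it creates itself.

*Rounds.* We run a separate construction above each minimal string $\rho_0$ with $r(\rho_0)\le\beta-1$. It proceeds in rounds. Round $j$ has a *base* $\rho_j$ and a $(\beta_j,\beta_j')$-plan, whose data carry the index $j$. It starts with one unit in the trunk, and with $\beta_j'-1$ unused units on the cylinder of $\rho_j$ outside the existing trees. We maintain:

> **(I)** Every tree of strings with root $\rho_j$, whose other nodes are supported, has $V\le\beta_j-1$.

Round 0 begins by spending one unit on the cylinder of $\rho_0$, and (I) holds by Lemma 1. The trunk is assigned to a string called the *tip*, initially $\rho_0$. In a terminal round, the base becomes the root of a tree and holds the trunk. Its label is raised to $\beta_j-1$, and the tree is served with $\psi$.

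Call a string *high* if $r>5/6$, and *low* otherwise. If round 0 is nonterminal, (1) gives:

> **(J)** High supported strings are pairwise comparable. None is incomparable with the root of a forked tree of supported strings.

Enumerate the supported extensions $\tau$ of $\rho_0$, each once. Apply the first rule that fits.

1. If the round is nonterminal, no cheap tree (see below) has been forked, and $\tau$ is high and extends the tip, move the tip and the trunk to $\tau$.
2. If $\tau$ is a prefix of the tip or of a node, ignore it.
3. If $\tau$ extends a node, make it a child of the longest such node.
4. Otherwise $\tau$ is the root of a new tree. This tree is *stray* if $\tau$ is incomparable with the tip or a cheap tree has been forked. If not, it is *cheap* when $r(\tau)\le\hat\varepsilon_j-\gamma_j/2$, and *regular* otherwise.

By (J), roots created by rule 4 are low, and every such tree that is forked extends the tip. The three kinds are served as follows.

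*Regular trees.* Raise their root labels to $\hat\varepsilon_j$ where necessary. By (I) and (1), the regular trees of round $j$ form a legal play of Leader. Serve them with Follower's labels. They draw $S'\le1$ units from the trunk. A tree draws only when it is created or forked, and at those times it extends the tip. After the round, extensions of these trees get label 0.

*Cheap trees.* A cheap tree of round $i$ gets root label $\varepsilon_i'$. A drop $s$ is answered by $s'$, the largest multiple of $1/N$ not exceeding $(1+\kappa_i)s$. This is possible because $(1+\kappa_i)(\hat\varepsilon_i-\gamma_i/2)\le\varepsilon_i'$. The tree draws nothing while it is a path.

Suppose it is forked at an edge of drop $s$ in round $j\ge i$. By the rule for changing rounds below, round $j$ is nonterminal. Then (I) and (1) give $S\le\hat\varepsilon_j+s<1/3$, and (P2) gives $S'\le\varepsilon_j'+s'$.

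At most $\varepsilon_i'-\varepsilon_j'$ units of the trunk were created after this tree. So at least $1-\varepsilon_i'-s'$ units are older, and these were output on its cylinder. By Lemma 2 they suffice to serve the fork with label 0. By (I) and (1), no further fork occurs in any tree.

*Stray trees.* These are never forked. Spend one unit at the root and pass it down the path. That unit is available, since $\beta_i'\ge2$ in nonterminal rounds.

*Changing rounds.* After each step of a nonterminal round, test whether all of the following hold: $S'>0$; no cheap tree has been forked; and all regular roots of the round are incomparable with the tip.

If so, take any tree $R$ of supported strings rooted at the tip. Apply (I) to the tree made of $\rho_j$, $R$ and the regular roots of positive price. This gives
$$V(R)\le\beta_j-1-S.\tag{6}$$
The tip is high, so $S<1/3$. Choose the first subplan satisfying (P3). If it is terminal and some tree extends the tip, do nothing.

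Otherwise start round $j+1$ with this subplan and with the tip as base. Spend $\beta_j'-\beta_{j+1}'\ge S'$ units on the cylinder of the tip minus the cylinders of existing trees. Use their tokens to refill the trunk to one unit. By (6), condition (I) persists.

*Correctness.* Let almost all prefixes of $f$ be supported. Then $f$ extends some $\rho_0$.

*Case 1: $f$ has a low prefix, or extends the base of a terminal round.* By Lemma 1 or (I), the antichains of supported strings above some prefix of $f$ have bounded size.

Suppose only finitely many prefixes of $f$ become nodes. Then almost all its prefixes are ignored because they are prefixes of nodes off $f$. These nodes leave $f$ at infinitely many places, which gives an infinite antichain.

So infinitely many prefixes of $f$ become nodes. Each receives $N$ tokens that were output on $f$. Only finitely many tokens are output on $f$, so $N$ of them compute $f$.

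*Case 2: otherwise.* All prefixes of $f$ are high. By (J), no tree is forked, the tip advances along $f$ forever, and each root eventually becomes incomparable with the tip. The plan is finite, so there is a last round $j$, and it is nonterminal. We claim that $S'=0$ throughout this round.

If not, then at some time $S>\gamma_j$, by (P1). As in (6), the tip later reaches a string at which (I) holds with $\beta_j-\gamma_j$ in place of $\beta_j$. Apply (1) there, with parameter $\hat\varepsilon_j-\gamma_j$. Each later regular tree contributes more than $\gamma_j/2$, so there are only finitely many.

Hence $S$ and $S'$ become constant, and the test for changing rounds eventually always succeeds. If the chosen subplan is terminal, then $\hat\varepsilon_j-S<0$. In that case (6) and (1) show that only finitely many trees ever extend that tip, and the tip eventually passes all of them. Either way a new round starts, a contradiction.

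So the trunk keeps $N$ tokens, all output on $f$, and they compute $f$. ∎

**Corollary 1** *For every rational $p\in(6/13,1]$ there are $m,n$ with $m/n=p$ such that $\mathbf{Team}^{jm}_{jn}\mathbf{Fin}=\mathbf{Prob}^p\mathbf{Fin}$ for all $j\ge1$. In particular, $\mathbf{Team}^m_n\mathbf{Fin}$ contains every team class of ratio $p$.*

PROOF. Take enough copies of the team in Theorem 2, and add silent machines until the ratio is $p$. ∎

**Corollary 2** *Every cut-point above $6/13$ is rational, and these cut-points contain no infinite increasing sequence.*

PROOF. In Theorem 2, $\mathbf{Prob}^q\mathbf{Fin}$ is constant for $p-\delta\le q\le m/n$. So a cut-point $p$ equals $m/n$, and no $p>6/13$ is a limit of cut-points from below. ∎

## 4 Conclusions

The existence of a best team size, proved in [JSV95] for ratio 1/2, holds at every rational ratio above 6/13. It fails at every rational ratio in $(5/11,27/59]$.

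We have not settled the interval $(27/59,6/13]$, whose length is $3/767$. Our simulation stops at $6/13$ because three trees can be forked at once when $\varepsilon=1/6$. Also, the proof uses compactness, so unlike [JSV95] it gives no explicit size for the best team.

## 5 Acknowledgements

Several ideas come from earlier work. Labelled trees were used for finite learning by Kummer [Kum94] and by Daley and Kalyanasundaram [DK97], and games by the authors of [AAFS01]. Building a simulation by well-founded induction, without listing the cut-points, follows Ambainis's treatment of Popperian learners [Amb08].
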